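# Limits of Pooling for the Rescaling Component in Low-Rank and Sparse Panel VAR Transfer Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a low-rank plus sparse panel vector autoregression (VAR), a source can share the target's rescaling of the low-rank component while having an unrelated sparse component. We study how much $K$ such sources can teach the target. We assume a known, delocalized low-rank component, a known informative set, standard Gaussian innovations, and stable series that are long relative to the sparsity. Let $p$ be the dimension, $T$ the source length, and $k\le c_0p$ the number of sparse entries per row. When the rescalings agree and the target is no longer than a source, the pooled rate $p/(KT)$ is attainable if and only if $K\lesssim p/k^2$. For fixed $k$ we find the minimax rate for every $K$. It is parametric up to about $p$ sources, improves only logarithmically up to about $p^{k+1}$ sources, and then decays as $K^{-1/(2k+1)}$. For growing $k$ the bounds match when $K$ is polynomial in $p$ or at least $p^{21k}$, and they always match within a factor of order $k^5$. The estimator needs one $p\times p$ matrix from each source.

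## Introduction

Transfer learning (TL) bounds usually reward each informative source by adding its sample size to a pooled total (Li et al., 2022). Xu and Michailidis (n.d.), henceforth XM, developed such bounds for the panel VAR model

$$X_t^m=A_mX_{t-1}^m+\epsilon_t^m,\qquad A_m=W_m\Phi+S_m\in\mathbb R^{p\times p}. \tag{1}$$

Here $\Phi$ is a shared low-rank matrix, $W_m$ is diagonal, $S_m$ has at most $s$ nonzero entries, and $m=0$ is the target. Their framework has two informative sets, $\mathcal A_W$ and $\mathcal A_S$. A source can therefore be useful for $W_0$ even though its $S_m$ has nothing in common with $S_0$.

Given $K=|\mathcal A_W|$ sources of length $T$, their pooling step has squared sampling error of order $p/(KT)$. The proof (XM, Proposition A.1) needs an irrepresentability constant $\eta$ with $\sqrt s/p\ll\eta\lesssim\sqrt{p/(Ks\log p)}$, so it covers only $K\ll p^3/(s^2\log p)$. We ask whether a better procedure could remove this restriction, and what further sources are worth if it cannot. Since each source brings its own nuisance matrix, this is an incidental parameter problem (Neyman and Scott, 1948).

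Under Assumptions 1 to 4 below, which include a known $\Phi$ and $k=s/p$ nonzero entries per row of $S_m$, our contributions are as follows. The first two are stated for identical rescalings and a target length $T_0\le T$.

- **Pooling Threshold:** The rate $p/(KT)$ is attainable exactly when $K\lesssim p^3/s^2$. The range in XM can be widened by a logarithmic factor and no more, even with access to all raw data.

- **Three Regimes:** For fixed $k$ and $K_*=p^{k+1}\log^{2k+1}p$, the minimax squared Frobenius risk for $W_0$ has order
$$\frac{p}{KT}\ \ (K\le p),\qquad \frac{1}{T\log(eK/p)}\ \ (p\le K\le K_*),\qquad \frac1T\Big(\frac{p^{k+1}}{K}\Big)^{\frac1{2k+1}}\ \ (K\ge K_*). \tag{2}$$

- **Estimation from Summaries:** The upper bound uses one matrix per source. It also allows the $W_m$ to differ from $W_0$ within a known radius.

The closest earlier result is that of Kotekal and Gao (2024). Building on Fourier methods such as those of Cai and Jin (2010), they found the minimax rate for a Gaussian location when some observations have shifted means. After a Gaussian reduction, this is our problem for $K=1$. Applied to pooled data, their rate also gives the first two expressions in (2) as upper bounds. Their lower bound does not carry over, because it limits only the total number of shifts, whereas (1) limits the number in each source. We show that this extra structure leaves the rate unchanged until $K_*$, and then turns a logarithmic rate into a polynomial one.

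Huang et al. (2023) and, for VAR panels, Fan et al. (2026) obtain pooled rates for shared coefficients when few entities deviate at each coordinate. We impose no such condition. The last exponent in (2) is that of the squared error for mixtures with $k+1$ components (Heinrich and Kahn, 2018; Wu and Yang, 2020). Here, however, the nuisance values are not confined to finitely many atoms.

Section 1 gives the algorithm and its risk bound, Section 2 gives the lower bound, and Section 3 concludes. The main proofs are in Appendices A to C.

**Notation** We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_\infty$ for the spectral, Frobenius and entrywise maximum norms. The standard Gaussian density in any dimension is $\varphi$, and $Z$ denotes an array of independent standard Gaussians. Total variation distance is TV, and $\mathrm i=\sqrt{-1}$. We put $s=kp$ and $\tau=k/p$. Positive constants $c,C$ may change between lines. They, and the constants in $\lesssim$ and $\asymp$, depend at most on $\kappa$ in Assumption 2 unless stated otherwise.

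## 1 Estimation with a Known Informative Set

Label the informative sources $1,\dots,K$. We observe $X_0^m,\dots,X^m_{T_m}$ for $0\le m\le K$, with $T_m=T$ for $m\ge1$.

### 1.1 The Algorithm

Each entity converts its series into a matrix $\widetilde A_m$ whose law is nearly that of $A_m+\sqrt{24/T_m}\,Z$. The construction is (7) in Appendix A. After rescaling, a fixed row of these matrices follows the location model

$$Y_{mi}=\mu_m+\theta_{mi}+Z_{mi},\qquad \|\theta_m\|_0\le k,\qquad |\mu_m-\mu|\le\bar h, \tag{3}$$

for $1\le m\le K$ and $1\le i\le p$. Put $N=Kp$ and $q=\{(512\tau)^k/K\}^{1/(2k+1)}$.

**Algorithm 1:** Estimation of $\mu$ in (3)

1. *Pooled median.* Let $\tilde\mu$ be a median of all the $Y_{mi}$. If $\bar h\ge\tau$ or $N\tau^2\le e^2$, return $\tilde\mu$. Otherwise set $\mathcal I=[\tilde\mu-10\tau,\tilde\mu+10\tau]$.

2. *Fourier fit,* used if $q>\tau/\log(e+N\tau^2)$. Let
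$$\hat f(\omega)=\frac{e^{\omega^2/2}}{N}\sum_{m,i}e^{\mathrm i\omega Y_{mi}},\qquad \Omega=\min\Big\{\tau/\bar h,\ \sqrt{\log(N\tau^2)/2}\Big\}.$$
Return a minimizer over $x\in\mathcal I$ of $\int_0^\Omega|\hat f(\omega)-e^{\mathrm i\omega x}|^2d\omega$.

3. *Pair reweighting,* used otherwise. Let $z_{mi}=e^{1/2+\mathrm iY_{mi}}$. For a tuple $I=(i_0,\dots,i_{2j})$ of distinct indices, put
$$Q_{m,I}=\prod_{l=1}^j\big\{2-2\operatorname{Re}(z_{m,i_{2l-1}}\bar z_{m,i_{2l}})\big\}.$$
Let $U_j$ be the average of $z_{m,i_0}Q_{m,I}$ over $m$ and $I$. Choose $\hat\jmath\in\{0,\dots,k\}$ to maximize $|U_j|/q^j$. Return a maximizer over $x\in\mathcal I$ of $\operatorname{Re}(e^{-\mathrm ix}U_{\hat\jmath})$.

*Remark* 1.1. The weight $Q_{m,I}$ has nonzero mean only if each of its $j$ pairs contains a shifted coordinate. At $j=k$ the pairs use up all the shifts of source $m$, so coordinate $i_0$ must be unshifted. The choice of $\hat\jmath$ handles sources with fewer or weaker shifts. Tuples need not be enumerated, because the contribution of source $m$ to $U_j$ is a linear combination of the coefficients of $\prod_i(1+xz_{mi}+y\bar z_{mi})$.

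### 1.2 Properties of the Algorithm

Below, $c_0$ is sufficiently small and $C_0$ is sufficiently large, depending only on $\kappa$.

*Assumption* 1 (Stationarity). The series are independent and stationary, the innovations are independent $N(0,I_p)$, and $\|A_m\|\le1/2$.

*Assumption* 2 (Shared component). The matrix $\Phi$ is known, has rows of unit length, and satisfies $\|\Phi\|_\infty\le\kappa/\sqrt p$.

*Assumption* 3 (Heterogeneity). Each row of each $S_m$ has at most $k$ nonzero entries, where $1\le k\le c_0p$. The diagonal matrices satisfy $\|W_m-W_0\|\le h$. Both $k$ and $h$ are known.

*Assumption* 4 (Lengths). $T\ge C_0s\log^2(pK)$ and $T_0\ge C_0s\log^2p$.

Fix any $\Phi$ as in Assumption 2; its rank plays no role. Define

$$\mathcal R=\inf_{\widehat W}\sup\ \mathbb E\|\widehat W-W_0\|_F^2 .$$

The infimum is over all estimators based on the raw data. The supremum is over $(W_m,S_m)_{m=0}^K$ satisfying Assumptions 1 and 3. The rate $\mathcal E$ is given by

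$$\psi_K=\frac1K+\min\Big\{\frac{k^2}{p\log(e+Kk^2/p)},\ k\Big(\frac{\tau^k}{K}\Big)^{\frac1{2k+1}}\Big\}, \tag{4}$$

$$\mathcal E=\min\Big\{\frac{p\psi_1}{T_0},\ ph^2+\frac{p\psi_K}{T}\Big\}. \tag{5}$$

**Theorem 1.1.** *Under Assumptions 1 to 4, there is an estimator based only on $\widetilde A_0,\dots,\widetilde A_K$ with $\mathbb E\|\widehat W-W_0\|_F^2\le C\mathcal E$, uniformly over the parameters.*

*Remark* 1.2. Our $h$ is a spectral radius of similarity, so $\sqrt p\,h$ is the corresponding Frobenius radius. As in XM, the sources send estimates in place of their series. We make no formal privacy claim.

## 2 Limits of Transfer

**Theorem 2.1.** *Under Assumptions 1 to 4, $\mathcal R\ge ck^{-5}\mathcal E$. Moreover, for every $a\ge1$ there is $c_a>0$, depending only on $a$ and $\kappa$, such that $\mathcal R\ge c_a\mathcal E$ whenever*

$$k\le a,\qquad\text{or}\qquad K\le p^a,\qquad\text{or}\qquad K\ge p^{21k}. \tag{6}$$

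If $h=0$ and $T_0\le T$, then $\mathcal E=p\psi_K/T$. Comparing the terms of (4) then gives (2), with constants depending on $k$. The pooling threshold follows without any of the restrictions in (6).

**Corollary 2.1.** *Suppose Assumptions 1 to 4 hold, $h=0$ and $T_0\le T$. With $x=Ks^2/p^3$,*

$$c(1+x)^{1/9}\le\frac{\mathcal R}{p/(KT)}\le C(1+x).$$

*Proof.* The upper bound follows from $K\psi_K\le1+x$. For $x\ge1$ we have $Kk(\tau^k/K)^{1/(2k+1)}\ge x^{2k/(2k+1)}\ge x^{2/3}$. Hence $K\psi_K\ge c(1+x)^{2/3}$ for all $x$. If $K\le p^{10}$, apply Theorem 2.1 with $a=10$. Otherwise $x\ge p^9$, so $k^5\le x^{5/9}$, and the first bound of that theorem suffices. □

*Remark* 2.1. The simulations of XM use $s=p$, which corresponds to $k=1$. In the setting of (2), going from $p$ to $p^2$ perfectly informative sources then reduces the risk only by a factor of order $\log p$. Beyond $p^2\log^3p$ sources, it falls as $K^{-1/3}$.

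*Remark* 2.2. The lower bound remains valid in any larger model, including those in which $\Phi$, the innovation covariances or the informative set are unknown.

## 3 Conclusions

Under our assumptions, source-specific sparse components end the pooled rate for the rescaling component at order $p^3/s^2$ sources. For fixed row sparsity, a long logarithmic plateau and a slow polynomial phase follow. We have not determined the exact dependence on $k$ outside (6). Nor have we proved a matching upper bound when $\Phi$ is estimated, or when the series are shorter than Assumption 4 allows.

## References

Cai, T. T. and J. Jin (2010). Optimal rates of convergence for estimating the null density and proportion of nonnull effects in large-scale multiple testing. *The Annals of Statistics 38*.

Deshpande, Y., A. Javanmard, and M. Mehrabi (2019). Online debiasing for adaptively collected high-dimensional data with applications to time series analysis. arXiv:1911.01040.

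Fan, Z., X. Zhang, G. Li, and D. Wang (2026). Personalized federated vector autoregression with personalization diversity. arXiv:2610.04474.

Han, Y. and J. Niles-Weed (2024). Approximate independence of permutation mixtures. arXiv:2408.09341.

Heinrich, P. and J. Kahn (2018). Strong identifiability and optimal minimax rates for finite mixture estimation. *The Annals of Statistics 46*.

Huang, X., K. Xu, D. Lee, H. Hassani, H. Bastani, and E. Dobriban (2023). Optimal multitask linear regression and contextual bandits under sparse heterogeneity. arXiv:2306.06291.

Kotekal, S. and C. Gao (2024). Optimal estimation of the null distribution in large-scale inference. arXiv:2401.06350.

Lai, T. L. and D. Siegmund (1983). Fixed accuracy estimation of an autoregressive parameter. *The Annals of Statistics 11*.

Li, S., T. T. Cai, and H. Li (2022). Transfer learning for high-dimensional linear regression: prediction, estimation and minimax optimality. *Journal of the Royal Statistical Society Series B 84*.

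Neyman, J. and E. L. Scott (1948). Consistent estimates based on partially consistent observations. *Econometrica 16*.

Rudelson, M. and R. Vershynin (2013). Hanson-Wright inequality and sub-gaussian concentration. *Electronic Communications in Probability 18*.

Szegő, G. (1975). *Orthogonal Polynomials* (4th ed.). American Mathematical Society.

Wu, Y. and P. Yang (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *The Annals of Statistics 48*.

Xu, Y. and G. Michailidis (n.d.). Data-secure transfer learning in heterogeneous low-rank and sparse panel VAR models. Manuscript.

## A Gaussian Comparison

Consider one series and drop the index $m$. The summary combines predictable weights, as in online debiasing (Deshpande et al., 2019), with stopping at a fixed information level (Lai and Siegmund, 1983).

Let $J=\lfloor\sqrt{T/p}/4\rfloor$. Take consecutive blocks $B_1,\dots,B_J\subset\{1,\dots,T\}$ of sizes $n_l=\lceil2^{-l-1}T+\sqrt{pT}\rceil$, which sum to at most $T$. Starting from $R_0=I$, define

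$$G_l=\frac1{n_l}\sum_{t\in B_l}X_{t-1}X_{t-1}',\qquad R_l=(I-G_l)R_{l-1},\qquad u_t=\frac{R_{l-1}'X_{t-1}}{n_l}\quad(t\in B_l).$$

Set $u_t=0$ outside the blocks. Also set $u_t=0$ from the first time at which the running sum of $u_tu_t'$ would violate the bound $\preceq12I/T$. With $V=\sum_tu_tu_t'$, the summary is

$$\widetilde A=\sum_tX_tu_t'+Z(24I/T-V)^{1/2}. \tag{7}$$

**Lemma A.1.** *Suppose Assumption 1 holds and $T\ge Cp$.*

1. *The law of $\widetilde A$ is within TV distance $CTe^{-c\sqrt{T/p}}$ of that of $A+\sqrt{24/T}\,Z$.*
2. *A randomized map that does not depend on $A$ turns $A+Z/\sqrt{72T}$ into a path whose law is within TV distance $Ce^{-T}$ of that of $(X_0,\dots,X_T)$.*

*Proof.* 1. The stationary covariance $\Gamma$ satisfies $\|\Gamma-I\|\le1/3$. For a unit vector $v$, the covariance matrix of $(v'X_t)_t$ has norm at most $(1-\|A\|)^{-2}\le4$. The Hanson-Wright inequality (Rudelson and Vershynin, 2013) gives $P(|v'(G_l-\Gamma)v|>1/12)\le2e^{-cn_l}$. A $1/4$-net then gives $P(\|G_l-\Gamma\|>1/6)\le2\cdot9^pe^{-cn_l}$.

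Thus, outside an event of probability $2Je^{-c\sqrt{pT}}$, we have $\|I-G_l\|\le1/2$ for all $l$. In that case $\|R_l\|\le2^{-l}$ and

$$\sum_l\frac{\|R_{l-1}'G_lR_{l-1}\|}{n_l}\le\sum_{l\ge1}\frac32\,4^{1-l}\,\frac{2^{l+1}}T=\frac{12}T .$$

No stopping occurs, and $\sum_tX_{t-1}u_t'=I-R_J$.

Split the last term of (7) as $Z_1(12I/T-V)^{1/2}+\sqrt{12/T}\,Z_2$, and put $M=\sum_t\epsilon_tu_t'+Z_1(12I/T-V)^{1/2}$. For any matrix $\Theta$, the variable $\langle\Theta,M\rangle$ is a sum of conditionally centered Gaussian increments. Their conditional variances always total $12\|\Theta\|_F^2/T$. The exponential martingale gives $\mathbb Ee^{\langle\Theta,M\rangle}=e^{6\|\Theta\|_F^2/T}$, so $M$ has exactly the law of $\sqrt{12/T}\,Z$.

On the good event, $\widetilde A=A-AR_J+M+\sqrt{12/T}\,Z_2$. Conditionally on everything except $Z_2$, deleting $AR_J$ changes the law by at most $\sqrt{pT}\,2^{-J}$ in TV. This proves part 1.

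2. Run the recursion for $2T$ steps from $X_{-T}=0$. Stop before the Gram matrix of the regressors would violate the bound $\preceq72TI$. Then append at most $p$ regressors $x$, with fresh responses $y=Ax+\epsilon$, so that the Gram matrix equals $72TI$.

Let $B=\sum yx'$ over all regressor-response pairs. The likelihood ratio against $A=0$ is $\exp(\langle A,B\rangle-36T\|A\|_F^2)$, so $B$ is sufficient. This ratio integrates to one for every matrix $A$. Hence $B$ has the law of $\sqrt{72T}\,Z$ under $A=0$, and $B/(72T)$ has the law of $A+Z/\sqrt{72T}$ in general. By sufficiency, the whole experiment can be simulated from that matrix.

When $\|A\|\le1/2$, the data matrix of the unstopped recursion has at most twice the norm of the innovation matrix. The latter norm is at most $3\sqrt{2T}$ with probability at least $1-e^{-T}$, and then no stopping occurs. Finally, the unstopped $X_0$ is centered Gaussian, with covariance at least $I$ and within $2\cdot4^{-T}$ of $\Gamma$. Its TV distance from stationarity is at most $C\sqrt p\,4^{-T}\le Ce^{-T}$. □

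## B Proof for the Upper Bound

**Proposition B.1.** *In model (3), if $\tau$ is below a small absolute constant, Algorithm 1 satisfies $\mathbb E(\hat\mu-\mu)^2\le C(\bar h^2+\psi_K/p)$.*

*Proof.* Note that $\psi_K/p\asymp N^{-1}+\min\{\tau^2/\log(e+N\tau^2),\ \tau q\}$. We treat the three steps in turn.

1. Let $\xi=(|\tilde\mu-\mu|-\bar h-4\tau)_+$. If $\tilde\mu>\mu+\bar h+4\tau+t$, then at least $(1/2-\tau)N$ noise variables exceed $4\tau+t$. We have $P(Z>x)\le1/2-x/4$ on $[0,1]$, so for $t\le1/2$ Hoeffding's inequality bounds this probability by $e^{-Nt^2/8}$. For $t\ge4$, a union bound gives $2^Ne^{-Nt^2/8}\le e^{-Nt^2/16}$. Monotonicity and symmetry yield $P(\xi>t)\le2e^{-cNt^2}$ for all $t>0$. Hence $\mathbb E\xi^2\le C/N$, which settles the case in which the median is returned.

Now assume $\bar h<\tau$. If $\mu\notin\mathcal I$, then $\xi>5\tau$ and every point of $\mathcal I$ is within $4\xi$ of $\mu$. This event contributes at most $C/N$ to the risk. It remains to treat the event $\mu\in\mathcal I$, on which the error is at most $20\tau$.

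2. Let $\|\cdot\|_\Omega$ be the $L^2$ norm for the uniform distribution on $[0,\Omega]$. On that interval, $|\mathbb E\hat f(\omega)-e^{\mathrm i\omega\mu}|\le\Omega\bar h+2\tau\le3\tau$. The variable $\zeta=\|\hat f-\mathbb E\hat f\|_\Omega$ satisfies $\mathbb E\zeta^2\le e^{\Omega^2}/N\le\tau^2e^{-\Omega^2}$. Also

$$\|e^{\mathrm i\omega x}-1\|_\Omega^2=2\Big(1-\frac{\sin\Omega x}{\Omega x}\Big)\ge c\min(1,\Omega^2x^2).$$

Thus $\mu\in\mathcal I$ implies $\min(1,\Omega|\hat\mu-\mu|)\le C(\tau+\zeta)$. The right side is below one except with probability $C\tau^2e^{-\Omega^2}$. The contribution to the risk is therefore at most $C\tau^2/\Omega^2\lesssim\bar h^2+\tau^2/\log(e+N\tau^2)$.

3. Here $q\le\tau$. We first bound the bias. Put

$$\bar Q_{m,I}=\mathbb EQ_{m,I}=\prod_{l=1}^j\big|e^{\mathrm i\theta_{m,i_{2l-1}}}-e^{\mathrm i\theta_{m,i_{2l}}}\big|^2\ge0,$$

and let $d_j$ be its average over $m$ and $I$. Then $d_0=1$, and $d_{k+1}=0$ by sparsity.

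Let $j\le k$. Given the paired indices, a uniform $i_0$ lies in $\operatorname{supp}\theta_m$ with probability at most $2\tau$. Given $i_0$ as well, one further index lies outside that support with probability at least $1/2$. Pairing it with $i_0$ shows that the average of $|e^{\mathrm i\theta_{m,i_0}}-1|^2\bar Q_{m,I}$ is at most $2d_{j+1}$. By Cauchy-Schwarz,

$$|e^{-\mathrm i\mu}\mathbb EU_j-d_j|\le\bar hd_j+2\sqrt{\tau d_jd_{j+1}}.$$

Set $V_j=e^{-\mathrm i\mu}U_j/q^j$ and $\Lambda=\max_{j\le k}d_j/q^j\ge1$. We obtain

$$|\mathbb EV_j-d_j/q^j|\le\Lambda(\bar h+2\sqrt{\tau q})\le\Lambda/8. \tag{8}$$

For the variance, let $U_{mj}$ be the average over $I$ within source $m$. Its summands have modulus at most $2\cdot8^j$. In the expansion of $\mathbb E|U_{mj}|^2$, the term indexed by $(I,I')$ vanishes unless every pair of $I'$ meets $I\cup\operatorname{supp}\theta_m$. Indeed, a pair that avoids this set gives an independent factor of mean zero. In the expansion of $\mathbb E(\operatorname{Im}e^{-\mathrm i\mu_m}U_{mj})^2$, the index $i_0'$ must lie in the set too.

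The set has at most $4k$ elements. So $r$ specified disjoint pairs or singletons of a uniform $I'$ all meet it with probability at most $(8\tau)^r$. Consequently,

$$\mathbb E|U_{mj}|^2\le4(512\tau)^j,\qquad \mathbb E(\operatorname{Im}e^{-\mathrm i\mu}U_{mj})^2\le C(\tau+\bar h^2)(512\tau)^j .$$

The sources are independent, and

$$\frac{(512\tau)^j}{Kq^{2j}}=q\Big(\frac{q^2}{512\tau}\Big)^{k-j}\le q\,2^{j-k}.$$

With $\zeta_j=V_j-\mathbb EV_j$, it follows that

$$\sum_{j\le k}\mathbb E|\zeta_j|^2\le Cq,\qquad\sum_{j\le k}\mathbb E(\operatorname{Im}\zeta_j)^2\le C\tau q. \tag{9}$$

The event $\max_j|\zeta_j|>1/8$ has probability at most $Cq$, so it contributes at most $C\tau^2q$. On its complement, (8) gives $|V_j-d_j/q^j|\le\Lambda/4$ for all $j$. Hence $|V_{\hat\jmath}|\ge3\Lambda/4$, $d_{\hat\jmath}/q^{\hat\jmath}\ge\Lambda/2$, and $\operatorname{Re}V_{\hat\jmath}\ge\Lambda/4$. Since $\mathcal I$ contains $\mu$ and is shorter than $\pi$,

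$$|\hat\mu-\mu|\le2|\arg V_{\hat\jmath}|\le8\big(\bar h+2\sqrt{\tau q}+\max_j|\operatorname{Im}\zeta_j|\big).$$

By (9), this contributes at most $C(\bar h^2+\tau q)$. □

*Proof of Theorem 1.1.* Suppose first that the summaries are exactly Gaussian, and fix a row $i$. By Assumption 2, at least $p'=\lceil p/(2\kappa^2)\rceil$ columns $j$ satisfy $\Phi_{ij}^2\ge1/(2p)$. Keep $p'$ of them.

Each ratio $(\widetilde A_m)_{ij}/\Phi_{ij}$ with $m\ge1$ has variance at most $\sigma^2=48p/T$. Add independent Gaussian noise to make the variance $\sigma^2$, and divide by $\sigma$. This gives (3) in dimension $p'$, with $\mu=(W_0)_{ii}/\sigma$ and $\bar h=h/\sigma$. Replacing $p$ by $p'$ changes (4) only by a factor depending on $\kappa$. By Proposition B.1, $\sigma\hat\mu$ has risk at most $C(h^2+\psi_K/T)$.

The entries of row $i$ of $A_0$ outside the support of $S_0$ show that $(W_0)_{ii}^2(1-\kappa^2\tau)\le1/4$. We may therefore clip each estimate to $[-1,1]$, and the total loss is then at most $4p$. By Lemma A.1 and Assumption 4, using the actual summaries adds at most $CpKTe^{-c\sqrt{T/p}}\le Cp/(KT)$ to the risk.

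Summing over rows gives the second term of (5). The same argument for the target alone, with $K=1$ and $h=0$, gives the first. Use the estimator with the smaller bound. □

## C Proof for the Lower Bound

We construct two priors, one on sparse vectors and one on sparse perturbations of $\mu\mathbf 1$, that are nearly indistinguishable after Gaussian noise is added.

### C.1 Three Lemmas

For a signed measure $\nu$ in any dimension, let $\|\nu\|_{\mathcal H}^2=\int(\nu*\varphi)^2/\varphi$. This Hilbert norm is multiplicative over product measures. On $\mathbb R$, its inner product satisfies $\langle\delta_x,\delta_y\rangle=e^{xy}$ and $\langle\nu,\delta_0\rangle=\nu(\mathbb R)$.

For measures $\nu_i$ on $\mathbb R$, write $\nu_1\cdots\nu_p$ for their product measure averaged over all permutations of the coordinates. This operation is symmetric and multilinear. Homogeneous polynomial identities of degree $p$ therefore apply to it. The next bound uses an orthogonal expansion of the kind applied to permutation mixtures by Han and Niles-Weed (2024).

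**Lemma C.1.** *If $\|\nu_0\|_{\mathcal H}=1$ and $1\le\ell\le p$, then*

$$\|\nu_0^{p-\ell}\nu_1\cdots\nu_\ell\|_{\mathcal H}\le\prod_{i=1}^\ell\Big(|\langle\nu_i,\nu_0\rangle|+\sqrt{\ell/p}\,\|\nu_i\|_{\mathcal H}\Big).$$

*Proof.* Split each $\nu_i$ into parts parallel and orthogonal to $\nu_0$, and expand. A term with $j$ orthogonal factors is an average of $\binom pj$ mutually orthogonal elements, indexed by the positions of those factors. Its norm is at most $\binom pj^{-1/2}\le(\ell/p)^{j/2}$ times the product of the norms of its factors. Summing over the terms gives the claim. □

**Lemma C.2.** *For each $\Omega\ge1$ there is a smooth even function $L$ such that, for $j=0,1,2$,*

$$|L^{(j)}(x)|\le\frac{C\Omega^{j+1}e^{-x^2}}{(1+\Omega|x|)^4},\qquad|L*\varphi^{(j)}-\varphi^{(j)}|(y)\le Ce^{-\Omega^2/40}e^{-0.29y^2}. \tag{10}$$

*Proof.* Fix an even Schwartz function $L_0$ whose Fourier transform takes values in $[0,1]$ and equals one on $[-2,2]$. Put $L(x)=\Omega L_0(\Omega x)e^{-x^2}$. The first bound follows by differentiation.

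We have $\widehat L(\omega)=\mathbb E\widehat L_0((\omega+\sqrt2Z)/\Omega)\in[0,1]$, and $1-\widehat L(\omega)\le e^{-\Omega^2/4}$ for $|\omega|\le\Omega$. Fourier inversion bounds $|L*\varphi^{(j)}-\varphi^{(j)}|(y)$ by $Ce^{-\Omega^2/4}$. This quantity is also at most $Ce^{-0.328y^2}$, because $|\varphi^{(j)}(y)|\le Ce^{-0.49y^2}$ and $x^2+0.49(y-x)^2\ge0.328y^2$. Take the geometric mean of the two bounds with weights $0.1$ and $0.9$. □

The construction rests on the following identity. At $\gamma=0$ it is the classical integral formula for Padé approximation of a binomial power. The extra variable $\gamma$ will provide room to make the resulting measures positive.

**Lemma C.3.** *Let $n=p-2k-1\ge0$ and $u=1-v$. For commuting variables $\alpha,\beta,\gamma$, put $\Delta=\beta-\alpha$, $\alpha_t=\alpha+t\Delta$, and*

$$H(\alpha,\beta)=\alpha^{p-k}\int_0^1u^n(u\gamma+v\beta-uv\alpha)^k\,dv.$$

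*Then*

$$H(\beta,\alpha)-H(\alpha,\beta)=\Delta\int_0^1\alpha_t^n\{\gamma\alpha_t-t(1-t)\Delta^2\}^k\,dt. \tag{11}$$

*Proof.* Let $F(z)=z^n\{\gamma z+(z-\alpha)(z-\beta)\}^k$. Substituting $z=u\alpha$ gives $\int_0^\alpha F=H(\alpha,\beta)$, and likewise $\int_0^\beta F=H(\beta,\alpha)$. Substituting $z=\alpha_t$ in $\int_\alpha^\beta F$ gives the right side of (11). □

### C.2 The Priors

**Proposition C.1.** *Let $p\ge5k$, $K\ge1$, $\mu>0$, and*

$$\mu^2\le c\min\Big\{\frac1{k^3p^2\log(e+K\tau)},\ \tau\Big(\frac{\tau^k}K\Big)^{\frac1{2k+1}}\Big\}. \tag{12}$$

*There are probability measures $\pi_0,\pi_1$ on $\mathbb R^p$ such that $\pi_b$ is concentrated on $\{x:\|x-b\mu\mathbf 1\|_0\le k\}$, every coordinate satisfies $\pi_b(|x_i|>t)\le Ce^{-t^2/2}$, and*

$$\chi^2(\pi_1*\varphi\,\|\,\pi_0*\varphi)\le\frac1{10K}.$$

*The constants are absolute.*

*Proof.* **Step 1: Quadrature.** Take $n$ and $u$ as in Lemma C.3. The Gauss rule with $k+1$ nodes for the weight $u^n$ on $[0,1]$ has positive weights $\lambda_j$ and is exact through degree $2k+1$. Its nodes $v_j\in(0,1)$ are the zeros of the Jacobi polynomial

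$${}_2F_1(-k-1,\,p-k+1;\,1;\,v)=1-(k+1)(p-k+1)v+\cdots$$

(Szegő, 1975, Sections 3.4 and 4.21). The linear coefficient gives $\sum_j1/v_j\le2kp$, so every node is at least $1/(2kp)$. Also

$$D:=\sum_j\lambda_jv_j^{2k}=\int_0^1u^nv^{2k}dv=\frac1{(2k+1)\binom p{2k+1}}\ge(c\tau)^{2k+1}. \tag{13}$$

Set $\Omega^2=C_*\{k+\log(e+K\tau)\}$, with $C_*$ to be chosen, and take $L$ from Lemma C.2. By taking $c$ in (12) small after $C_*$ is fixed, we can make $\mu\Omega/v$ smaller than any prescribed absolute constant at every node $v$. The other constants below do not depend on $C_*$.

**Step 2: Positive measures.** Let $\alpha=\delta_0$ and $\beta=\delta_\mu$. Let $g$ be the measure with density

$$g(x)=C_g\mu^2\Omega^3(1+\Omega|y|)^{-4}e^{-3y^2/4},\qquad y=x-\mu/2,$$

where $C_g$ is a large absolute constant. Its mass $\eta$ satisfies $\eta\le C_g\mu^2\Omega^2\le v^2/4$ at every node. Put

$$\gamma=g-\eta(\alpha+\beta)/2,\qquad\rho_v=u\gamma+v\beta-uv\alpha.$$

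Then $\gamma$ has mass zero and $\rho_v$ has mass $v^2$. At a node $v$, define

$$\bar v=v+v^2-\eta/2,\qquad x_v=2\bar v\mu/v^2,\qquad r_v=\bar v\Delta-\tfrac12v^2(\delta_{x_v}-\alpha).$$

Since $0<\bar v\le2v$, we have $0<x_v\le4\mu/v\le1/\Omega$. The measure $r_v$ is supported in $[0,1/\Omega]$, has zero mass and zero first moment, and satisfies $\int x^2d|r_v|\le10\mu^2$. Expanding both sides verifies that

$$\rho_v=v^3\beta+u\big\{(\tfrac12v^2-\eta)\alpha+\tfrac12v^2\delta_{x_v}+g+r_v\big\}. \tag{14}$$

Define $\tilde\rho_v$ by replacing $r_v$ in (14) with $r_v*L$. Taylor's formula and (10) give

$$|r_v*L|(x)\le5\mu^2\sup_{0\le z\le1/\Omega}|L''(x-z)|\le g(x)$$

once $C_g$ is large. So $\tilde\rho_v$ is a positive measure of mass $v^2$, and $\tilde\rho_v\ge uv^2\alpha/4$. Set

$$\pi_0=D^{-1}\sum_j\lambda_j\,\alpha^{p-k}\tilde\rho_{v_j}^{\,k},$$

and let $\pi_1$ be its image under $x\mapsto\mu\mathbf 1-x$. These are probability measures with the required sparsity. Outside $[0,1]$, the law $\tilde\rho_v/v^2$ has density at most $2g/v^2$. Since $\mu\Omega\le v$, this gives the tail bound.

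Write $u_j=1-v_j$. Jensen's inequality for the probability weights $\lambda_jv_j^{2k}/D$, together with exactness in degree $2k+1$, gives

$$\pi_0(\{0\})\ge4^{-k}\Big(D^{-1}\sum_j\lambda_jv_j^{2k}u_j\Big)^k=4^{-k}\Big(\frac{p-2k}{p+1}\Big)^k\ge8^{-k}. \tag{15}$$

**Step 3: Norms of the factors.** At every node,

$$\|\Delta\|_{\mathcal H}\le2\mu,\quad\|\gamma\|_{\mathcal H}\le C\mu^2,\quad\|\tilde\rho_v-\rho_v\|_{\mathcal H}\le C\mu^2e^{-\Omega^2/40},\quad\|\rho_v\|_{\mathcal H}+\|\tilde\rho_v\|_{\mathcal H}\le Cv^2. \tag{16}$$

The first bound holds because $\|\Delta\|_{\mathcal H}^2=e^{\mu^2}-1$. For the second, the map $x\mapsto\delta_x$ has second derivative of norm at most $C(1+x^2)e^{x^2/2}$. Since $\gamma$ has zero mass and is symmetric about $\mu/2$, Taylor's formula gives $\|\gamma\|_{\mathcal H}\le C\int y^2e^{3y^2/4}d|\gamma|\le C\mu^2$.

For the third, apply Taylor's formula to $r_v*(L*\varphi-\varphi)$ and use (10) with $j=2$. The resulting integral against $1/\varphi$ converges because $2\cdot0.29>1/2$. The fourth follows from $\rho_v=v^2\alpha+v\Delta+u\gamma$ and $\mu\le v$. The same arguments give (16) for the reflections of these measures about $\mu/2$.

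Since $\mu^2\le1/p$, we have $1\le\|\alpha_t\|_{\mathcal H}\le e^{1/(2p)}$ for $t\in[0,1]$. If $\nu$ has mass zero, then $|\langle\nu,\alpha_t\rangle|=t|\langle\nu,\Delta\rangle|\le2\sqrt\tau\,\|\nu\|_{\mathcal H}$. Suppose $\ell\le3k$ and at least $j$ of $\nu_1,\dots,\nu_\ell$ have mass zero. Lemma C.1 then gives

$$\|\alpha_t^{p-\ell}\nu_1\cdots\nu_\ell\|_{\mathcal H}\le C^k\tau^{j/2}\prod_i\|\nu_i\|_{\mathcal H}. \tag{17}$$

**Step 4: The divergence.** The measure $\rho_v$ is quadratic in $v$, so $H(\alpha,\beta)=\sum_j\lambda_j\alpha^{p-k}\rho_{v_j}^k$. Telescope $\tilde\rho_v^k-\rho_v^k$ into $k$ terms, each containing the zero-mass factor $\tilde\rho_v-\rho_v$. By (16) and (17),

$$\|\pi_0-H(\alpha,\beta)/D\|_{\mathcal H}\le C^k\sqrt\tau\,e^{-\Omega^2/40}.$$

Reflection swaps $\alpha$ and $\beta$ and fixes $\gamma$. Using (17) with $t=1$, we obtain the same bound for $\pi_1-H(\beta,\alpha)/D$.

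The right side of (11) expands into terms $\alpha_t^{n+j}\gamma^j\Delta^{2(k-j)+1}$, $0\le j\le k$, whose coefficients have absolute sum at most $2^k$. Each term has at least $k+1$ factors of mass zero. Therefore

$$\|H(\beta,\alpha)-H(\alpha,\beta)\|_{\mathcal H}\le C^k\tau^{(k+1)/2}\mu^{2k+1}.$$

By (15), $\pi_0*\varphi\ge8^{-k}\varphi$. Combining these bounds with (13),

$$\chi^2\le8^k\|\pi_1-\pi_0\|_{\mathcal H}^2\le C^k\big\{\tau e^{-\Omega^2/20}+\tau^{-3k-1}\mu^{4k+2}\big\}.$$

A large $C_*$ makes the first contribution at most $1/(20K)$. A small $c$ in (12) does the same for the second. □

Call $\mu>0$ *hidden at size $K$* if there are priors $\Pi_0,\Pi_1$ on $(\mathbb R^p)^K$ with two properties:

- Under $\Pi_b$, each of the $K$ vectors has the form $b\mu\mathbf 1+\theta$, with $\|\theta\|_0\le k$ and $\|\theta\|_\infty\le C_1\sqrt{\log(pK)}$. Here $C_1$ is a large absolute constant.
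- $\mathrm{TV}(\Pi_0*\varphi,\Pi_1*\varphi)\le1/2$.

**Proposition C.2.** *Let $\tau$ be below a small absolute constant. Every $\mu>0$ with $p\mu^2\le\vartheta\psi_K$ is hidden at size $K$, where $\vartheta=ck^{-5}$ in general and $\vartheta=c_a$ under (6).*

*Proof.* If $p\mu^2\le1/K$, take $\theta=0$. Otherwise $\vartheta\le1/2$ gives

$$\mu^2\le2\vartheta\min\Big\{\frac{\tau^2}{\log(e+Kk\tau)},\ \tau\Big(\frac{\tau^k}K\Big)^{\frac1{2k+1}}\Big\}. \tag{18}$$

It suffices to find priors whose Gaussian convolutions are within TV distance $1/6$, and which each violate the constraints with probability at most $1/6$. We can then condition on the constraints. All priors below have coordinate tails $Ce^{-t^2/2}$ with $C$ absolute, so the bound on $\|\theta\|_\infty$ fails with probability at most $1/12$.

1. *The general bound, and $k\le a$.* With $\vartheta=ck^{-5}$, (18) implies (12). Use $K$ independent draws from $\pi_b$. The TV distance is at most $\frac12\sqrt{e^{1/10}-1}<1/6$.

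2. *$K\ge p^{21k}$.* Put $y=\log K/(2k+1)\ge7\log p$. The second term in the minimum in (12) is at most $e^{-y}$, while $k^3p^2\log(e+K\tau)\le Cp^6y\le Ce^y$. So (18) implies (12) with an absolute $\vartheta$.

3. *$K\le p^a$ and $k\le p^{3/4}$.* Let $\ell=\lceil4(a+1)\rceil$. By case 1 we may assume $k>\ell$. Split the coordinates into $\lfloor k/\ell\rfloor$ nearly equal groups, each of size $p'\asymp\ell/\tau$. Apply Proposition C.1 to each group, with $(p,k,K)$ replaced by $(p',\ell,Kk)$. Its condition holds if
$$\mu^2\le c_a\tau^2\min\Big\{\frac1{\log(e+Kk\tau)},\ \Big(\frac{\tau^{-\ell-1}}{Kk}\Big)^{\frac1{2\ell+1}}\Big\}.$$
This follows from (18), because $\tau^{-\ell-1}\ge p^{a+1}\ge Kk$. Draw all groups in all sources independently. There are at most $Kk$ of them, so the TV bound of case 1 applies.

4. *$K\le p^a$ and $k>p^{3/4}$.* By case 1 we may assume that $p$ is large in terms of $a$. Now (18) gives $\mu^2\le4\vartheta\tau^2/\log p$. Here independent coordinates suffice, as in the Fourier lower bounds of Cai and Jin (2010) and Kotekal and Gao (2024).

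   Take $\Omega^2=C\log(pK)$ and $f=(\delta_\mu-\delta_0)*L$. Its positive and negative parts have the same mass $\eta$, and $\eta\le C\mu\Omega\le\tau/2$ for small $\vartheta$. Draw all coordinates independently from $(\delta_0+f_+)/(1+\eta)$ under $\Pi_0$, and from $(\delta_\mu+f_-)/(1+\eta)$ under $\Pi_1$. By (10), the tail bound holds and the TV distance is at most $CpKe^{-\Omega^2/40}\le1/6$. By Chernoff's bound, sparsity fails with probability at most $Ke^{-k/6}\le1/12$. □

### C.3 Return to the Panel

*Proof of Theorem 2.1.* Take $\vartheta\le1$ from Proposition C.2, and set

$$w^2=c\,\vartheta\min\{\psi_1/T_0,\ \max(h^2,\psi_K/T)\}.$$

Then $pw^2\asymp\vartheta\mathcal E$. Draw independent fair bits $b_1,\dots,b_p$, and put $W_0=w\operatorname{diag}(b_1,\dots,b_p)$. Write $\omega_{ij}=\sqrt p\,\Phi_{ij}/\kappa\in[-1,1]$.

Since $K=1$ satisfies (6) with $a=1$, the value $\kappa w\sqrt{72T_0/p}$ is hidden at size one when $c$ is small. Independently for each row $i$, draw $\theta$ from the corresponding prior $\Pi_{b_i}$, and set $(S_0)_{ij}=\omega_{ij}\theta_j/\sqrt{72T_0}$.

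If $w\le h$, set $W_m=S_m=0$ for all sources. Otherwise $w^2\le c\vartheta\psi_K/T$, so $\kappa w\sqrt{72T/p}$ is hidden at size $K$. In that case put $W_m=W_0$. For each row $i$, make a fresh draw $(\theta_1,\dots,\theta_K)$ from the corresponding $\Pi_{b_i}$, and set $(S_m)_{ij}=\omega_{ij}\theta_{mj}/\sqrt{72T}$.

Assumption 3 holds by construction. For Assumption 1, note that

$$\|W_0\Phi\|_F^2\le pw^2\le\frac{2s}{T_0},\qquad\|S_0\|_F^2\le\frac{Cs\log p}{T_0},\qquad\|S_m\|_F^2\le\frac{Cs\log(pK)}T\quad(m\ge1).$$

Assumption 4 therefore gives $\|A_m\|\le1/2$ for all $m$.

Consider first the Gaussian experiment that reveals every $A_m+Z/\sqrt{72T_m}$. Its rows are independent under the prior. For an entity with $W_m=W_0$, the entries of row $i$, multiplied by $\sqrt{72T_m}$, have the form $\omega_{ij}(b_i\mu+\theta_j)+Z_j$, where $\mu$ is the hidden value. They can be obtained from $b_i\mu+\theta_j+Z_j$ by multiplying by $\omega_{ij}$ and adding independent noise.

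Thus the laws given $b_i=0$ and $b_i=1$ are within TV distance $1/2$ for the target, and within $1/2$ for the sources. By conditional independence, the joint distance is at most $3/4$. Every test of $b_i$ errs with probability at least $1/8$, so the Bayes risk for $W_0$ is at least $pw^2/32$.

Finally, any estimator in the VAR experiment may be projected onto diagonal matrices with entries in $[0,w]$, so that its loss is at most $pw^2$. By Lemma A.1, its data can be simulated from the Gaussian experiment with TV error at most $CKe^{-T}+Ce^{-T_0}\le1/64$. Hence $\mathcal R\ge pw^2/64\ge c\,\vartheta\mathcal E$. □
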